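# A Short Proof that Minimal Cost Complete Models are MAP Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Charniak and Shimony gave cost-based abduction a probabilistic semantics by matching minimal cost satisfying complete models of a weighted DAG with MAP assignments of a belief network. We give a shorter proof under their hypotheses: the DAG is finite, only roots are assumed, root costs are negative log priors, all other nodes are deterministic gates, and the evidence has positive probability. The proof traps the event of interest between two events of equal probability. It covers arbitrary gates and finite value sets, and it handles assignments to the roots and to the whole network in the same step.

## 1 Introduction

An abductive reasoner explains an observation by making assumptions from which the observation follows. Usually many sets of assumptions will do. Following Hobbs et al. [5], one can put prices on assumptions and prefer the cheapest explanation, but then one has to say what the prices mean.

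Charniak and Shimony [1] answered with probabilities. They represent an acyclic rule system as a DAG of gates in which only roots are assumed, and read each root cost as a negative log prior. Their main theorem says that, among complete models satisfying the evidence, the cheapest are the most probable. They prove it for assignments to the roots of an AND/OR DAG, give a second argument for assignments to the whole network, and then extend it to general gates and to many-valued nodes.

Both of their arguments invert a conditional probability, and both rely on the roots determining everything below them. We show that neither step is needed. A satisfying complete model has the same prior probability as its root assignment, so every event between the two has that probability as well. The theorem is read off from this.

Section 2 fixes the representation, and Section 3 gives the proof. Section 4 recovers each version of the theorem in [1]. Section 5 compares the proof with earlier ones and states the limits of that comparison. Appendix A treats partial models.

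## 2 DAG Representation

We work from the start in the most general setting of [1], that of its Appendix C.

**Definition 1** *A weighted gated DAG $D$ consists of:*

1. A finite directed acyclic graph with nodes $V$ and roots $R$, and a finite set of values for each node.
2. For each non-root node, a *gate*, which is a function from the values of its parents to its own values.
3. For each root $v$ and each of its values $a$, a *cost* $c(v,a)\in[0,\infty]$, such that $\sum_a e^{-c(v,a)}=1$. Here $e^{-\infty}=0$.
4. An *evidence node* $s$, and a required value $d$ for it.

An *assignment* to $W\subseteq V$ gives a value to each node of $W$. We write $f_W$ for the restriction of an assignment $f$ to $W$.

**Definition 2** *An assignment $f$ to $V$ is a* complete model *iff every non-root node has the value that its gate computes from its parents. The model is* satisfying *iff $f(s)=d$. Its cost is*

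$$C(f)=\sum_{v\in R}c(v,f(v)).$$

## 3 Probabilistic Semantics for Gated DAGs

The belief network $B$ has the same graph as $D$. A root $v$ takes the value $a$ with prior $e^{-c(v,a)}$. The table of a non-root node gives probability 1 to the output of its gate, and 0 to every other value. We identify an assignment with the event that it holds, and write $\mathcal E$ for the event that $s$ has value $d$.

List the nodes as $v_1,\dots,v_n$, with the roots first and with parents before children. The distribution of $B$ is obtained by drawing the values in this order, each from its table given the values of its parents [4]. Thus, for any assignment $x$ to $V$ and any $k\le n$,

$$P\big(x_{\{v_1,\dots,v_k\}}\big)=\prod_{i=1}^{k}P\big(x(v_i)\mid x_{\mathrm{parents}(v_i)}\big),\tag{1}$$

where the factors are table entries.¹ This is all that we use about belief networks.

**Theorem 1** *Let $D$ be a weighted gated DAG with $P(\mathcal E)>0$, and let $R\subseteq W\subseteq V$.*

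1. *For each satisfying complete model $f$, we have $P(f_W\mid\mathcal E)=e^{-C(f)}/P(\mathcal E)$. All other assignments to $W$ have posterior 0.*
2. *A satisfying complete model $f$ has minimal cost iff $f_W$ has maximal posterior among all assignments to $W$. Every assignment of maximal posterior is of this form.*

Proof: Let $f$ be a satisfying complete model. In (1) with $x=f$, the root factors multiply to $e^{-C(f)}$ and all later factors are 1. Taking $k=n$ and $k=|R|$ gives the two equalities in

$$e^{-C(f)}\;=\;P(f)\;\le\;P(f_W\wedge\mathcal E)\;\le\;P(f_R)\;=\;e^{-C(f)},\tag{2}$$

and the inequalities hold because each event implies the next. Dividing by $P(\mathcal E)$ gives the formula.

An assignment to $W$ of positive posterior extends to an assignment to $V$ that lies in $\mathcal E$ and has positive probability. No gate factor of this extension is 0, so it is a satisfying complete model. This proves part 1. Part 2 follows because the posteriors are not all 0 and $e^{-t}$ is strictly decreasing, Q.E.D.

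¹ The case $k=n$ is the usual product formula [7]. A reader who takes that as the definition obtains (1) by summing out $v_n,\dots,v_{k+1}$ in turn. At its turn, each node occurs only in its own factor, and that factor sums to 1.

## 4 Evaluation of the Result

We now check that Theorem 1 gives the results of [1] at full strength. The condition $P(\mathcal E)>0$ is implicit there, since the posterior is otherwise undefined.

The models of [1] use the labels $T^A,F^A,T,F,U$, where the superscript means "assumed" and $U$ means "undetermined". Section 3 of [1] works with root-only assignments. In a complete root-only model there is no $U$, and the superscript occurs exactly on the roots. The clauses of its Definition 2 that still apply to non-roots are 2(b), 2(e), 3(b) and 3(e), and these are the truth tables of OR and AND.

Erasing superscripts therefore identifies those models with ours. Costs agree, because $T$ and $F$ cost nothing. The convention $c(v,F^A)=-\log(1-e^{-c(v,T^A)})$ of [1] is our normalization for two values, and the belief networks are the same. The four statements of [1] now follow.

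- **Theorem 3 of [1]** says that, in an AND/OR DAG, a satisfying complete model whose root assignment maximizes the posterior has minimal cost. Take $W=R$.
- **Theorem 4 of [1]** is the equivalence for any boolean gate-only network. Define the costs as the negative logarithms of its root priors, and take $W=R$ or $W=V$.
- **Theorem 5 of [1]** says that finding the MAP is the same as maximizing the prior of the root assignment over satisfying complete models.² By (2), $P(f\mid\mathcal E)=P(f_R)/P(\mathcal E)$ for each such model.
- **Theorem 6 of [1]** is the MAP equivalence for many-valued nodes. Take $W=V$.

We have not used the assumptions of [1] that the graph is connected and that $s$ is a sink. As in [1], the MAP statement concerns complete models only. The weaker assertion made there for partial models is proved in Appendix A.

² The printed statement has "minimizing". We follow its proof, which maximizes and discards the non-satisfying models.

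## 5 Earlier Proofs

The closest earlier work is [1] itself. Its Section 3 uses the independence of the roots, which is (1) at $k=|R|$. Its Appendix B uses the factorization of the whole network, which is (1) at $k=n$. Each argument also applies Bayes' rule, and each needs a further fact: given the roots, the evidence (in Section 3) or the interior assignment (in Appendix B) has probability 0 or 1. Written out, that fact is an induction through the gates. Our proof keeps the two instances of (1), and replaces the rest by two inclusions of events.

The idea of turning the product formula into a sum of costs is not ours. Besides [1], it appears in Shimony and Charniak's compilation of general belief networks into weighted DAGs [11], and in Park's reduction of most probable explanation to weighted MAX-SAT [6]. For $W=V$ it already suffices, and we claim no improvement in that case taken alone.

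The main theorem of [1], however, also concerns assignments to the roots. The posterior of such an assignment is a sum over all its extensions, and something must be done about that sum. The familiar method is to show that a choice of root values extends to exactly one model. This is the viewpoint of Poole's probabilistic Horn abduction [8] and of Sato's distribution semantics [9], as used for most probable explanations in [3]. It requires a lemma about the gates in addition to the product formula. In (2) the sum is bounded below by one of its terms and above by the prior of the roots, and the bounds coincide. No such lemma is needed.

The saving is necessarily modest, since the original proof is short. Our contribution is the two-sided bound (2) and its use to obtain all the versions at once. We have not seen the theorem proved this way, though so elementary a step may be folklore. We were unable to consult the texts of the conference version of [1] and of the journal version [2], so the comparison does not cover any changes made in them.

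## 6 Conclusion

For a finite gated DAG with negative log priors as root costs and evidence of positive probability, the correspondence between minimal cost satisfying complete models and MAP assignments comes down to the single line (2). The type of gate, the number of values, and the choice between root assignments and full assignments play no part in the argument.

## A Proof: Partial Models

It is remarked in [1] that cost and posterior probability also correspond when one compares satisfying partial models with one another. The same two-sided bound proves this.

Call an assignment $f$ to $S\subseteq V$ a *partial model* iff, for each non-root $v\in S$, the gate of $v$ returns $f(v)$ on every tuple of parent values consistent with $f$. It is *satisfying* iff $s\in S$ and $f(s)=d$. Its cost $C(f)$ is the sum of $c(v,f(v))$ over $v\in R\cap S$. A root-only partial model of [1] has this form once the nodes labeled $U$ are deleted.

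**Theorem 2** *Let $D$ be a weighted gated DAG with $P(\mathcal E)>0$, and let $f$ be a satisfying partial model with domain $S$. Then*

$$P(f\mid\mathcal E)=P(f_{R\cap S}\mid\mathcal E)=e^{-C(f)}/P(\mathcal E).$$

*Hence, among satisfying partial models, those of minimal cost are exactly those of maximal posterior.*

Proof: Let $A_k$ be the event that the first $k$ draws agree with $f$ wherever $f$ is defined. Fix any outcome of the first $k-1$ draws that lies in $A_{k-1}$. If $v_k$ is a root in $S$, the next draw leads to $A_k$ with probability $e^{-c(v_k,f(v_k))}$. Otherwise it does so with probability 1, since either $v_k\notin S$ or its gate is forced to return $f(v_k)$.

Thus $P(A_k)=e^{-C(f)}$ for every $k\ge|R|$. Now $A_n$ is the event $f$, and $A_{|R|}$ is the event $f_{R\cap S}$. Since $f$ is satisfying,

$$e^{-C(f)}=P(f)=P(f\wedge\mathcal E)\le P(f_{R\cap S}\wedge\mathcal E)\le P(f_{R\cap S})=e^{-C(f)}.$$

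Dividing by $P(\mathcal E)$ finishes the proof, Q.E.D.

The computation of $P(f)$ here is a special case of Shimony's product formula for independence-based assignments [10, Theorem 2].
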